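\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[parfill]{parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Reg}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\sc Restless Linear Bandits via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless linear bandit, the pay-offs of actions in the unit ball of $\R^d$ are generated by a bounded, stationary, $\phi$-mixing sequence of parameters. The main theorem of Khaleghi (2024) states that, under exponential mixing, an algorithm called LinMix-UCB has regret $\mathcal O(\sqrt{dn\polylog(n)})$ with respect to the best fixed action. A short and elementary proof of this regret bound is given for a different, simpler deterministic policy. The change of policy is necessary: LinMix-UCB is shown to incur linear regret at horizon $n=d^2$ on a noiseless instance, so the theorem is false as printed. The bound obtained here is $24L\sqrt{n(d+4\sum_{k\le n}\phi_k)}$, where $L$ bounds the norm of the parameters. It has no logarithmic factor and holds for every mixing rate. The proof rests on one variance computation and uses no coupling, martingale or confidence set.
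\end{abstract}

\section{Introduction}
In a linear bandit problem, a learner repeatedly picks a vector and is paid a noisy linear function of it. Most of the theory treats the noise as independent, or at least conditionally centred; see \cite{ADC11,LS20}. Khaleghi \cite{K24} introduced a restless version in which the action $X_t$, taken from the unit ball of $\R^d$, earns $\langle\theta_t,X_t\rangle$ for a stationary $\phi$-mixing sequence $(\theta_t,~t\in\N)$. This extends the finite-armed model of \cite{GK19}. The main result, \cite[Theorem~1]{K24}, asserts that if the process mixes exponentially fast, then the optimistic algorithm LinMix-UCB has regret $\mathcal O(\sqrt{dn\polylog(n)})$ against the best fixed action. The argument combines Berbee's coupling lemma, an auxiliary pay-off process, a mixture of supermartingales and confidence ellipsoids.

Several related results are known. For additive mixing noise, Ab\'el\`es et al.\ \cite{ACFN25} obtain regret of order $d\sqrt n\polylog(n)$ with a delayed optimistic algorithm. Bubeck, Cesa-Bianchi and Kakade \cite{BCK12} obtain $\mathcal O(\sqrt{dn\log n})$ on the ball against every bounded sequence, by mirror descent. This gives the desired rate if the learner may randomize, but the policies of \cite{K24} are deterministic functions of the past pay-offs.

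Exploring along the coordinate axes and then acting greedily goes back to Rusmevichientong and Tsitsiklis \cite{RT10}, as does the use of the fact that the loss on the ball is quadratic in the estimation error. Zhang, Hadiji and Combes \cite{ZHC25} make this approach minimax optimal for independent additive noise, by first estimating the norm of the parameter in phases of doubling length. The closest work is that of Ezer, Peled-Cohen and Mansour \cite{EPM26}, who treat iid parameters $\theta_t$. Their algorithm VALEE explores the axes in growing phases until a median-of-means estimate is large enough, and then commits. A high-probability analysis gives regret of order $\sqrt{dn}$ up to logarithmic factors. The policy used below is in essence theirs, with plain sums in place of medians of means.

Our contribution is the analysis. We bound the regret along each sample path by the estimation errors at a few deterministic times, and then take expectations. Only second moments of these errors are needed, so dependence over time is easy to accommodate. Theorems~\ref{thm:fh} and~\ref{thm:ih} give regret $\mathcal O(\sqrt{dn})$ for finite and infinite horizons whenever the mixing coefficients are summable. The model, the class of policies and the regret are those of \cite{K24}. Corollary~\ref{cor:explicit} recovers the inequality of \cite[Theorem~1]{K24} with its explicit constant.

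That corollary departs from the printed theorem in two ways. The policy is not LinMix-UCB, and the horizon must be at least a constant that depends on the mixing rate. Proposition~\ref{prop:false} shows that changes of both kinds are unavoidable: the stated rate fails for LinMix-UCB, and without a further condition on the horizon the stated constant fails for every algorithm. All references to \cite{K24} are to the arXiv version.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
Write $\norm{\cdot}$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis and $\A$ for the closed unit ball of $\R^d$. Let $(\theta_t,~t\in\N)$ be a stationary sequence with values in a set $\varTheta\subseteq\R^d$, such that $L:=\sup_\omega\norm{\theta_t(\omega)}\in(0,\infty)$. Put $\theta^*:=\E\theta_1$ and $\mu:=\norm{\theta^*}\le L$. The mixing coefficient $\phi_k$ is the supremum of $|P(V\mid A)-P(V)|$ over all $s\in\N$, $A\in\sigma(\theta_1,\dots,\theta_s)$ with $P(A)>0$, and $V\in\sigma(\theta_t:t\ge s+k)$. Clearly $1\ge\phi_1\ge\phi_2\ge\cdots$. Let $\Phi_n:=\phi_1+\dots+\phi_n$. If the mixing rate is exponential, that is, $\phi_k\le ae^{-\gamma k}$ for some $a,\gamma>0$ and all $k$, then
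\begin{equation}\label{eq:tau}
\Phi_n\le\int_0^\infty\min\{1,ae^{-\gamma x}\}\,dx\le\tau:=\frac{1+\log\max\{1,a\}}{\gamma}.
\end{equation}

A \emph{policy} chooses each action $X_t\in\A$ as a measurable function of the earlier pay-offs $Y_s:=\langle\theta_s,X_s\rangle$, $s<t$. The best fixed action earns $\tilde\nu_n:=n\mu$ in expectation over $n$ steps, and the \emph{regret} of the policy is
\[
\Reg(n):=n\mu-\sum_{t=1}^n\E\langle\theta_t,X_t\rangle .
\]
In this notation, \cite[Theorem~1]{K24} asserts that under exponential mixing, LinMix-UCB with regularization parameter $\lambda>0$ satisfies
\begin{equation}\label{eq:claim}
\frac{\Reg(n)}{L}\le\frac1n+\frac{12K}{\gamma}\log(n)\sqrt{2dn\log\Big(n\Big(1+\frac{n}{\lambda d}\Big)\Big)}
\qquad\text{for } n\ge n_0,
\end{equation}
where $K:=1+4L+1/\sqrt{2\lambda}$ and $n_0:=\lceil 3a\gamma/(2L+\sqrt{2/\lambda})\rceil$.

\section{Main Results}
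A \emph{sweep} consists of playing $e_1,\dots,e_d$ in this order. A learner who starts with $m$ sweeps, and adds up the pay-offs of each $e_i$, obtains the vector
\[
S_m:=\sum_{i=1}^d\Big(\sum_{j=0}^{m-1}\langle\theta_{jd+i},e_i\rangle\Big)e_i,
\qquad\text{with error}\qquad Z_m:=S_m-m\theta^*.
\]
These formulas define $S_m$ and $Z_m$ for every $m$, whatever the learner does. All that we need from the mixing assumption is in the next proposition. Part (i) is a vector form of the classical covariance inequality for $\phi$-mixing sequences; see \cite{BRA07}. The point of part (ii) is that, in mean square, one sweep is as good as one observation of the whole vector $\theta_t$.

\begin{proposition}\label{prop:mix}
Let $s,k,m\in\N$.
\begin{enumerate}
\item[(i)] If $U$ is $\A$-valued and $\sigma(\theta_1,\dots,\theta_s)$-measurable, then $|\E\langle U,\theta_{s+k}-\theta^*\rangle|\le2L\phi_k$.
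\item[(ii)] $\E\norm{Z_m}^2\le mL^2(1+4\Phi_{md}/d)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By bounded convergence we may assume that $U$ takes finitely many values. Conditioning on an event $\{U=u\}$ of positive probability moves the law of $\theta_{s+k}$ by at most $\phi_k$ in total variation. It therefore moves the mean of $\langle u,\theta_{s+k}\rangle\in[-L,L]$ by at most $2L\phi_k$. Now average over $u$.

(ii) By stationarity, each coordinate of $Z_m$ has the same law as the corresponding coordinate of $\sum_{j=0}^{m-1}(\theta_{jd+1}-\theta^*)$. The two vectors thus have the same mean square norm. Expanding the square and applying (i) with $U=\theta_1/L$, we get
\[
\E\norm{Z_m}^2=m\,\E\norm{\theta_1-\theta^*}^2+2\sum_{j=1}^{m-1}(m-j)\,\E\langle\theta_1,\theta_{jd+1}-\theta^*\rangle
\le mL^2\Big(1+4\sum_{j=1}^{m-1}\phi_{jd}\Big).
\]
The last sum is at most $\Phi_{md}/d$, because $\phi_k$ is non-increasing.
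\end{proof}

Part (i) with $U=X_t$ and $k=1$ also shows that no policy earns more than $\tilde\nu_n+2nL\phi_1$ in expectation, which is \cite[Proposition~1]{K24}.

The policy, given in Algorithm~\ref{alg:fh}, sweeps until $S_m$ is long enough and then commits to its direction. The length is tested only when $m$ is a power of two.

\begin{algorithm}[ht]
\caption{Sweep, then commit}\label{alg:fh}
\begin{algorithmic}
\Require threshold $h>0$
\For{$m=1,2,3,\dots$}
  \State Play $e_1,\dots,e_d$ and compute $S_m$
  \If{$m\in\{1,2,4,8,\dots\}$ and $\norm{S_m}\ge h$}
    \State Stop sweeping and play $S_m/\norm{S_m}$ at all remaining time-steps
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fh}
Let $n\in\N$ and $B\ge L\sqrt{n(d+4\Phi_n)}$. For every $h>0$, the regret of Algorithm~\ref{alg:fh} satisfies
\begin{equation}\label{eq:main}
\Reg(n)\le4dh+\frac{8B^2}{dh}+12B .
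\end{equation}
In particular, $h=B/d$ gives $\Reg(n)\le24B$. If $\phi_k\le ae^{-\gamma k}$ for all $k$, then by \eqref{eq:tau} the threshold $h=L\sqrt{n(d+4\tau)}/d$ gives
\begin{equation}\label{eq:exp}
\Reg(n)\le24L\sqrt{n(d+4\tau)} .
\end{equation}
\end{theorem}
\begin{proof}
Let $\M:=\{m\in\{1,2,4,\dots\}:md<n\}$; these are the tests that can affect the first $n$ actions. Proposition~\ref{prop:mix}(ii) and two geometric series give
\begin{equation}\label{eq:facts}
\E\norm{Z_m}^2\le\frac{mB^2}{dn}\quad(m\in\M),\qquad
\sum_{m\in\M}\frac{md}{n}\le2,\qquad
\sum_{m\in\M}\sqrt{\frac{md}{n}}\le4 .
\end{equation}
Call $\Delta(x):=\mu-\langle\theta^*,x\rangle\in[0,2\mu]$ the \emph{cost} of an action $x\in\A$. Then
\begin{equation}\label{eq:split}
\Reg(n)=\E\sum_{t=1}^n\Delta(X_t)+\sum_{t=1}^n\E\langle\theta^*-\theta_t,X_t\rangle .
\end{equation}
We bound in turn the cost of sweeping, the cost of committing, and the last sum.

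\emph{Sweeping.} If no test in $\M$ fails, then at most $\min\{d,n\}$ of the $n$ steps are spent sweeping, at a cost of at most $2L\sqrt{dn}\le2B$. Otherwise, let $m$ be the last test in $\M$ that is performed and fails. Then at most $2md$ of the $n$ steps are spent sweeping, and $m\mu=\norm{S_m-Z_m}\le h+\norm{Z_m}$. The cost is thus at most $4md\mu\le4dh+4d\norm{Z_m}$. By Jensen's inequality and \eqref{eq:facts}, the expected cost of sweeping is at most
\begin{equation}\label{eq:sweep}
2B+4dh+4d\,\E\Big(\sum_{m\in\M}\norm{Z_m}^2\Big)^{1/2}\le2B+4dh+4\sqrt2\,B\le4dh+8B .
\end{equation}

\emph{Committing.} Assume $\mu>0$, as otherwise all costs vanish. For non-zero $y,z\in\R^d$ we have the standard inequality
\[
\Big\lVert\frac{y}{\norm y}-\frac{z}{\norm z}\Big\rVert\le\frac{2\norm{y-z}}{\max\{\norm y,\norm z\}} .
\]
Indeed, $\norm y$ times the vector on the left equals $(y-z)+(\norm z-\norm y)z/\norm z$, and the roles of $y$ and $z$ can be exchanged. Suppose that the policy commits at $m\in\M$ to $x=S_m/\norm{S_m}$, so that $\norm{S_m}\ge h$. Taking $y=S_m$ and $z=m\theta^*$ gives
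\[
\Delta(x)=\frac\mu2\Big\lVert x-\frac{\theta^*}{\mu}\Big\rVert^2\le\frac{2\mu\norm{Z_m}^2}{\max\{h,m\mu\}^2}.
\]
Bound the right-hand side by its sum over all $m\in\M$. By \eqref{eq:facts}, the expected cost of the at most $n$ committed steps is then at most
\begin{equation}\label{eq:commit}
n\sum_{m\in\M}\frac{2\mu\,\E\norm{Z_m}^2}{\max\{h,m\mu\}^2}
\le\frac{2B^2}{dh}\sum_{m\in\M}\min\Big\{\frac{m\mu}{h},\frac{h}{m\mu}\Big\}\le\frac{8B^2}{dh}.
\end{equation}
In the last step, the terms with $m\mu\le h$ add up to at most $1+\frac12+\frac14+\dots=2$, and so do the others.

\emph{Dependence.} In the last sum of \eqref{eq:split}, the terms with $t\le d$ vanish because $X_t$ is deterministic. Every other $t\le n$ lies in $(md,2md]$ for some $m\in\M$, and then $X_t$ is a function of $\theta_1,\dots,\theta_{md}$. By Proposition~\ref{prop:mix}(i), the inequality $\Phi_{md}\le\min\{md,\Phi_n\}$ and \eqref{eq:facts}, the sum is at most
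\begin{equation}\label{eq:dep}
\sum_{m\in\M}2L\Phi_{md}\le\sum_{m\in\M}2L\sqrt{md\,\Phi_n}\le B\sum_{m\in\M}\sqrt{\frac{md}{n}}\le4B .
\end{equation}
Adding \eqref{eq:sweep}, \eqref{eq:commit} and \eqref{eq:dep} gives \eqref{eq:main}.
\end{proof}

When the horizon is unknown, the usual doubling trick costs only a constant factor.

\begin{theorem}\label{thm:ih}
Suppose that $\sum_k\phi_k\le\tau<\infty$, as is the case in \eqref{eq:tau}. For $i=0,1,2,\dots$, run Algorithm~\ref{alg:fh} afresh during the time-steps $2^i\le t<2^{i+1}$, with threshold $B_i/d$, where $B_i:=L\sqrt{2^i(d+4\tau)}$. Then for every $n\in\N$,
\[
\Reg(n)\le82L\sqrt{n(d+4\tau)} .
\]
\end{theorem}
\begin{proof}
By stationarity, Theorem~\ref{thm:fh} with $B=B_i$ applies to run $i$ and to each of its initial segments. Hence $\Reg(n)\le24\sum_{i:\,2^i\le n}B_i\le24(2+\sqrt2)L\sqrt{n(d+4\tau)}$.
\end{proof}

The bound \eqref{eq:exp} is of smaller order than \eqref{eq:claim}. Comparing the constants is a matter of arithmetic.

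\begin{corollary}\label{cor:explicit}
Suppose that $\phi_k\le ae^{-\gamma k}$ for all $k$. For every $\lambda>0$ and $n\ge\max\{n_0,e^{2\gamma}\}$, Algorithm~\ref{alg:fh} with the threshold used in \eqref{eq:exp} satisfies the inequality in \eqref{eq:claim}.
\end{corollary}
\begin{proof}
Put $r:=K\log(n)/\gamma$, and note that $r\ge2$ and $n\ge2$. It suffices to show that $\Reg(n)/L\le12r\sqrt{2dn\log n}$. If $n\le400$, then $n\le72\log n$, and the trivial bound $\Reg(n)\le2nL$ is enough. Let $n>400$, so that $\log n>5.9$. From $n\ge n_0$ we get $a\le Kn/\gamma=rn/\log n\le rn/e$. Therefore
\[
\tau\le\frac{\log(rn)}{\gamma}\le r\Big(1+\frac{\log r}{\log n}\Big)\le r\Big(1+\frac{r-1}{5}\Big)\le0.6\,r^2 .
\]
It follows that $d+4\tau\le2.65\,r^2d\le\frac12r^2d\log n$, and \eqref{eq:exp} completes the proof.
\end{proof}

It remains to justify the two departures from \cite[Theorem~1]{K24}. Nothing above depends on the next proposition. Both parts use constant processes, for which $\phi_k=0$ and all $a,\gamma>0$ are admissible.

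\begin{proposition}\label{prop:false}~
\begin{enumerate}
\item[(i)] No algorithm, even one that is given $n,a,\gamma,\lambda$ and $L$, satisfies \eqref{eq:claim} for all $a,\gamma>0$ and all processes with $\phi_k\le ae^{-\gamma k}$.
\item[(ii)] Let $\varTheta=\R^d$ and $\theta_t\equiv\theta^*$ with $\norm{\theta^*}=1/2$. Run LinMix-UCB with $a=\gamma=\lambda=1$ and horizon $n=d^2$, breaking ties by any fixed rule. Then $\Reg(n)/n\to1/2$ as $d\to\infty$, whereas $\sqrt{dn\polylog(n)}/n\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $a=1/\gamma$, so that $n_0$ does not depend on $\gamma$, and fix $n\ge\max\{2,n_0\}$. For one of the two processes $\theta_t\equiv\pm Le_1$, the first action costs at least $L$, and so $\Reg(n)/L\ge1$. The right-hand side of \eqref{eq:claim} tends to $1/n<1$ as $\gamma\to\infty$.

(ii) We first recall what LinMix-UCB does on this instance. Write $\norm x_V^2:=x^\top Vx$. The horizon is cut into $N=\lceil n/k\rceil$ blocks of length $k$, the last possibly shorter, where $1\le k\le\lceil\log(6n^2)\rceil$. A fixed unit vector $x_0$ is played in block $0$. The action $x_m$ of block $m\ge1$ maximizes $\max_{\theta\in C}\langle x,\theta\rangle$ over $x\in\A$, where
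\[
C=\{\theta:\norm{\theta-\widehat\theta}_{I+V}^2\le b\},\qquad
V=\sum_{j=0}^{\max\{0,m-2\}}x_jx_j^\top,\qquad
\widehat\theta=(I+V)^{-1}V\theta^* .
\]
Here $b\ge d\log(1+d/k)$ does not depend on $m$, and the scale factor $\zeta=2L$ of \cite{K24} equals $1$. Thus $x_m=\tilde\theta/\norm{\tilde\theta}$ for a point $\tilde\theta$ of largest norm in $C$.

We show that these actions are nearly orthogonal on average. Since $V$ has trace at most $N$, it has an eigenvalue at most $N/d$. So $C$ has a semi-axis of length at least $\rho:=\sqrt{b/(1+N/d)}$, and $\norm{\tilde\theta}\ge\rho$. Moreover $\norm{\widehat\theta}\le1/2$, so that $\norm{\tilde\theta}_V\le\sqrt b+\sqrt N/2$. Hence
\[
\norm{x_m}_V\le\epsilon\sqrt N,\qquad\text{where}\quad\epsilon:=\sqrt{\frac1N+\frac1d}+\frac1{2\rho}.
\]
As $d\to\infty$ we have $k=\mathcal O(\log d)$ and $N\le d^2$. It follows that $N\to\infty$ and $\rho^2\ge\frac12\log(1+d/k)\to\infty$, so $\epsilon\to0$. The matrix $V$ includes every $x_j$ with $j<m$, except possibly $x_{m-1}$. By the Cauchy--Schwarz inequality, $\sum_{j<m}\langle x_j,x_m\rangle\le1+\sqrt N\norm{x_m}_V\le1+\epsilon N$. Summing over $m$ gives
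\[
\Big\lVert\sum_{m=0}^{N-1}x_m\Big\rVert^2\le N+2N(1+\epsilon N)=o(N^2).
\]
The total pay-off is therefore at most $\frac k2\big(\norm{\sum_mx_m}+1\big)=o(n)$ in absolute value, while $\tilde\nu_n=n/2$.
\end{proof}

The proof in \cite{K24} breaks down near its end. There, each of about $n/k$ instantaneous regrets is bounded by $2L\sqrt{b/\lambda}$, and their sum is then bounded by $\sqrt{n/k}$ times this quantity. The Cauchy--Schwarz step that is invoked gives only the factor $n/k$. Proposition~\ref{prop:false} does not exclude a bound of order $d\sqrt n\polylog(n)$ for LinMix-UCB, which is the usual rate for optimistic algorithms \cite{ADC11,ACFN25}.

\section{Outlook}
The regret rate announced in \cite{K24} is attained, without logarithmic factors, by a deterministic policy whose analysis needs only second moments. The order $\sqrt{dn}$ is optimal up to logarithmic factors already for iid parameters \cite{EPM26}. Since $\Phi_n=o(n)$ for every $\phi$-mixing process, Theorem~\ref{thm:fh} gives sub-linear regret however slowly the process mixes.

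Khaleghi asks whether knowledge of the mixing parameters can be dispensed with. For the regret considered here it can, and they need not be estimated. With $h=L\sqrt{n/d}$, inequality \eqref{eq:main} gives $\Reg(n)\le24L(1+4\Phi_n/d)\sqrt{dn}$.

The argument uses the curvature of the ball in \eqref{eq:commit}, and it controls the regret only in expectation. It does not address how to compete with the best policy that exploits the dependence between the $\theta_t$, beyond the approximation error $2nL\phi_1$.

\end{document}
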